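# The Price of Blind Sampling: Sharp Error Bounds for Recurrent Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent Control Barrier Functions (RCBFs) verify safety by splitting the state space into cubic cells and trying sampled controls from each cell. It has been open how the conservativeness of this method depends on the smallest cell radius $r$, the horizon $\tau$, and the number $N$ of controls per cell. We determine this dependence, in the minimax sense, when the controls are sampled without knowledge of the dynamics. Consider control-affine systems of Hölder smoothness $s\ge1$ in dimension at least three, with $r\le\tau\le1$ and $N$ at least a fixed power of $1/r$. The robustness margin needed for certification is then of order
$$\frac r\tau+\Big(\frac r{\log N}\Big)^{\frac s{s+1}}+\frac{\tau^{s+1}}{(\log N)^s}.$$
In particular, an error of order $r$ costs $\exp(\Theta(r^{-1/s}))$ samples per cell. If a second, data-dependent round of sampling is allowed, a constant number of exact trajectories per cell achieves the order $r/\tau$, which no choice of controls can improve.

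## I. Introduction

Safety of a control system is usually established by exhibiting a control invariant set that avoids the unsafe region. Liu and Mallada [1] proposed to use instead a set to which trajectories can return within time $\tau$. Their algorithm refines the state space into cells of radius at least $r$, simulates $N$ sampled controls from each cell center, and keeps the cells that pass an avoidance test and a return test. These simulations can run in parallel.

The resulting set misses some safe states, and [1] leaves open how this error depends on the sampling parameters. For classical grid schemes with constant inputs, a robustness margin of order $\sqrt r$ is known to suffice [3]. One may hope that thousands of time-varying controls per cell, together with a free return time, bring the error down to the grid size.

In this paper, we show that in the worst case this takes exponentially many samples, and we find the exact rate. Call a sampler *blind* if its distribution does not depend on the dynamics. We consider control-affine systems in a sufficiently large Hölder ball of order $s\ge1$, in dimension $n\ge3$. For $r\le\tau\le1$, $N$ at least a fixed power of $1/r$, and a sufficiently large RCBF rate $\alpha$, the best blind sampler needs a margin of order
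$$E:=\frac r\tau+\Big(\frac r{\log N}\Big)^{\frac s{s+1}}+\frac{\tau^{s+1}}{(\log N)^s}.\tag{1}$$
For Lipschitz systems, polynomially many samples therefore improve $\sqrt r$ only by a factor of order $\sqrt{\log(1/r)}$. Random bang-bang controls with a tuned horizon achieve this improvement.

The middle term of (1) comes from a conflict between two time scales. A short return loses its progress to rounding on the grid. A long return requires many correct decisions in a row, which a blind sample is exponentially unlikely to contain.

Section II fixes the model and reviews earlier work. Section III proves the lower bound, and Section IV proves the matching upper bound. Section V analyzes bang-bang sampling and two-round sampling. Section VI discusses the scope of the results.

*Notation.* $\|\cdot\|$ is the maximum norm and $\mathcal B_\rho(x)$ is its closed ball. The distance $\mathrm{dist}$ and the signed distance $\mathrm{sd}$, which is negative inside a set, refer to this norm. The Euclidean norm is $|\cdot|$. The positive constants $c,C,C_i,\kappa$ depend only on the parameters $n,m,s,L$ introduced below.

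## II. Preliminaries and Related Work

### A. Problem Statement

Let $\mathcal X=[-1,1]^n$ and $U=[-1,1]^m$. The unsafe region $\mathcal X_u$ is a closed set containing $\mathbb R^n\setminus(-1,1)^n$. We study
$$\dot x=F(x,u)=f(x)+G(x)u$$
with measurable controls valued in $U$, and write $\phi(t,x,u)$ or $\phi_F(t,x,u)$ for its solutions.

**Assumption 1 (Smoothness).** Fix $s\ge1$ and $L\ge1$, and put $k=\lceil s\rceil-1$. For every $u\in U$, the field $F(\cdot,u)$ is bounded by $L$ and $L$-Lipschitz on $\mathbb R^n$. The entries of $f$ and $G$ have partial derivatives up to order $k$ bounded by $L$, and those of order $k$ are $(s-k)$-Hölder with constant $L$.

We denote this class by $\mathcal F_s$. Thus $\mathcal F_1$ is the Lipschitz class, and it contains every $\mathcal F_s$. Grönwall's inequality gives
$$\|\phi(t,x,u)-\phi(t,x',u)\|\le e^{Lt}\|x-x'\|.\tag{2}$$
It also gives, if $\|F-F'\|\le\gamma$ along either of the two trajectories,
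$$\|\phi_F(t,x,u)-\phi_{F'}(t,x,u)\|\le\gamma te^{Lt}.\tag{3}$$

Let $K_0$ be the set of safe states, from which some control avoids $\mathcal X_u$ forever. We measure the error of a method by how robustly safe a state must be in order to be certified.

**Definition 1 (Margin).** A set $K$ has *margin* $\varepsilon>0$ if $\mathrm{dist}(K,\mathcal X_u)\ge\varepsilon$ and, for each constant $w$ with $\|w\|\le\varepsilon$, it is control invariant for $\dot x=F(x,u)+w$. The union $K_\varepsilon$ of all such sets also has margin $\varepsilon$.

### B. Verification of a Cell

Fix $r\in\{1/3,1/9,\dots\}$ and $\tau\in[r,1]$. As in [1], a *cell* is a closed cube of radius at least $r$ obtained from $\mathcal X$ by repeated trisection. There are at most $2r^{-n}$ cells. Those of radius $r$ are called *fine*.

Let $S$ be a union of cells and $h=-\mathrm{sd}(\cdot,S)$. For a cell $\mathcal B_\rho(x)\subseteq S$ and a control $u$, the tests of [1, Theorems 4 and 5] are
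$$\forall t\in[0,\tau]:\quad \mathrm{sd}(\phi(t,x,u),\mathcal X_u)>\rho e^{Lt},\tag{4}$$
$$\exists t\in(0,\tau]:\quad e^{\alpha t}\big(h(\phi(t,x,u))-\rho e^{Lt}\big)\ge h(x)+\rho.\tag{5}$$
The second rate $\beta$ of [1] plays no role, since the right side of (5) is positive. By (2), test (4) keeps the whole cell out of $\mathcal X_u$, and test (5) maps the whole cell into $S$ at time $t$.

**Definition 2 (Blind Sampler).** A *sampler* assigns to every cell a possibly random list of at most $N$ controls. It is *blind* if the joint law of the lists does not depend on $F$.

Here $N$, called $n_s$ in [1], counts all controls ever tried on a cell. The lists may depend on the cell, on $\mathcal X_u$, and on all parameters. An algorithm using them may still choose adaptively which cells to visit and split.

**Definition 3 (Accepted and Certified Sets).** A union of cells is *accepted* if each of its cells has a listed control satisfying (5) and lies in a cell that has a listed control satisfying (4). It is *certified* if each of its cells has one listed control satisfying both.

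A certified set is safe: the controls can be concatenated, and the finitely many return times are positive. The procedure of [1] runs the two tests in separate stages, which corresponds to acceptance. We do not infer safety from acceptance, because the control that avoids $\mathcal X_u$ need not be the one that returns. Our lower bounds hold for accepted sets and our upper bounds produce certified sets, so the rates cover both conventions.

### C. Related Work

Grid approximation of viability kernels goes back to Saint-Pierre [2], and Rieger [4] obtained convergence rates through shadowing. Numerical diffusion in such schemes is a known difficulty [5]. The closest bound to ours is that of Jun Liu [3, proof of Theorem 1]. For constant inputs from a fine input grid, it gives a sufficient margin of order $r/\tau+\tau$, hence $\sqrt r$. We know of no earlier matching lower bound, nor of a sharp rate in the number of time-varying controls.

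Within the recurrence literature, [6] bounds the number of trajectories needed to verify stability of an autonomous system. The minimax bounds of [7] concern finite-time reachable sets of autonomous systems, estimated from independent endpoints. Neither involves a search over controls. Recurrence entropy [8] counts the controls needed for one known system as the initial state varies. Here we count the controls needed at one cell as the system varies.

## III. Limits of Blind Sampling

In this section, $n\ge3$ and $\mathcal X_u=\mathbb R^n\setminus(-1,1)^n$, so the task is simply to remain in a cube. We hide small bumps at random positions, a standard device in nonparametric lower bounds. We then show that neither long nor short returns can exploit them.

### A. A Family of Systems

Write $x=(p,y,z)\in\mathbb R^2\times\mathbb R\times\mathbb R^{n-3}$ and call $y$ the *height*. For $p\neq0$, define $(\theta,q)$ by $p=\frac12e^{2q}(\cos\theta,\sin\theta)$.

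Let $\delta\le1/4$ with $\pi/\delta$ an integer, and let $0<a\le\min\{\delta^s,10^{-4}\}$. Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Given $\xi_i\in\{0,\dots,127\}$, put $W(0)=0$ and, for $\theta\in[0,2\pi)$,
$$W(p)=\sum_{0\le i<\pi/\delta}\psi(\theta/\delta-i)\,\psi(512q/\delta-\xi_i).$$
Each sector $i\delta<\theta<(i+1)\delta$ of the upper half-plane thus contains one bump, in one of 128 radial positions. The system is
$$\dot p=\chi(p)(p^\perp+2u_1p),\qquad \dot y=b(y)+a\big(\tfrac1{32}-W(p)\big),\qquad \dot z_j=-\sin z_j.\tag{6}$$
Here $p^\perp=(-p_2,p_1)$, and $\chi$ is a smooth compactly supported cutoff equal to $1$ for $|p|\le11$. The drift $b$ is one of two fixed smooth functions:

- $b_1$ takes values in $[0,1]$, equals $1$ on $(-\infty,-1/2]$, and vanishes on $[0,\infty)$.
- $b_2$ has compact support, is nonnegative on $[0,\infty)$, and equals $y(1+2y)/128$ on $[-1,1]$.

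Derivatives of $W$ of order $j$ are $O(\delta^{-j})$. By interpolation, those of order $k$ have $(s-k)$-Hölder constant $O(\delta^{-s})$. Since $a\le\delta^s$, system (6) lies in $\mathcal F_s$ whenever $L\ge L_0$, for a constant $L_0=L_0(s)$.

Trajectories from $\mathcal X$ satisfy $|p|\le\sqrt2e^2<11$ up to time $1$. During that time $\dot\theta=1$ and $\dot q=u_1$, unless $p\equiv0$. In particular, the planar path does not depend on $\xi$.

### B. The Hidden Safe Set

A controller that knows $\xi$ can pass through every bump and cancel the upward drift.

**Lemma 1.** Let $0<\varepsilon\le a/32$ and $a\le\ell\le1-\varepsilon-a\delta$. Suppose $b\le a/32$ on $[\ell-a,\ell+a]$. Then $K_\varepsilon$ contains a point of height $\ell$. It also contains
$$\Sigma\times[-\tfrac34,\ \ell-\tfrac34a]\times[-\tfrac12,\tfrac12]^{n-3}$$
for a planar set $\Sigma$ of area at least $1/3$.

*Proof.* Let $M$ be the union of the middle halves of the intervals $[i\delta,(i+1)\delta]\subseteq[0,\pi]$. On the $i$th middle half set $Q(\theta)=\delta(\xi_i+\frac12)/512$, and extend $Q$ to a $2\pi$-periodic function by linear interpolation. Then $0\le Q\le\delta/4$ and $|Q'|\le1/2$. Moreover, $W=1$ whenever $\theta\in M$ and $q=Q(\theta)$.

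Put $P(\theta)=\int_0^\theta(\frac18-\frac12\mathbf 1_M)$. Since $M$ has length $\pi/2$, the function $P$ extends periodically. It drops by $\delta/8$ across each sector and rises from $-\pi/8$ to $0$ on $[\pi,2\pi]$, so $-1/2\le P\le\delta$. Define
$$V=y-\ell-aP(\theta)+4a|q-Q(\theta)|,$$
$$K=\{|q-Q(\theta)|\le\tfrac1{16},\ \ y\ge-\tfrac34,\ \ V\le0,\ \ \|z\|\le\tfrac12\}.$$
This set contains the point $(\theta,q,y,z)=(0,Q(0),\ell,0)$. It contains the stated product with $\Sigma=\{|q-Q|\le1/16\}$, whose area is at least $\frac\pi4(e^{1/4}-e^{-1/4})>1/3$. On $K$ we have $0.44\le|p|\le0.65$ and $y\le1-\varepsilon$, so $\mathrm{dist}(K,\mathcal X_u)\ge\varepsilon$.

It remains to prove invariance under a bias $\|w\|\le\varepsilon$. On $\Sigma$, the bias changes $\dot\theta$ and $\dot q$ by at most $4\varepsilon\le1/8$. While $q\ne Q(\theta)$, apply $u_1=-\mathrm{sign}(q-Q)$. Then $|q-Q|$ decreases at rate at least $1-\frac18-\frac9{16}>\frac14$. Once $q=Q(\theta)$, maintain this equality, which needs only $|u_1|\le\frac9{16}+\frac18$.

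Whenever $0\le V\le a/4$, we have $|y-\ell|\le a$ and hence $\dot y\le a(\frac3{32}-W)$. At almost all such times,
$$\frac{\dot V}a\le\begin{cases}\frac3{32}-\frac18\cdot\frac78,& q=Q,\ \theta\notin M,\\[2pt] \frac3{32}+\frac38\cdot\frac98-1,&\text{otherwise.}\end{cases}$$
In the second line, the term $-1$ comes from $W$ if $q=Q$, and from the decrease of $|q-Q|$ if not. Both bounds are negative, so $V\le0$ is preserved. The remaining constraints are preserved because $b(-3/4)\ge2a$ and $\sin(1/2)>\varepsilon$. ∎

### C. Long Returns

For a cell and a control, let $I(t)=\int_0^tW(p(t'))\,dt'$ along the trajectory from the cell center. We say that the lists *miss at scale* $\omega$ if
$$\frac t{32}-I(t)\ge\frac{t-\omega}{64}\tag{7}$$
for every cell, every control on its list, and every $t\in[0,\tau]$. Put $\lambda=\log(N/r)>1$ and $A=24576(n+3)$.

**Lemma 2.** For every blind sampler and every admissible $\delta$, there is a $\xi$ such that the lists miss at scale $\omega=A\delta\lambda$ with probability at least $1-r$.

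*Proof.* Fix the lists, and draw the $\xi_i$ independently and uniformly. Consider one cell, one control, and an integer $j\ge1$. Up to time $t_j=\min\{j\omega,\tau\}$, the planar path meets at most $j\omega/\delta+2\le3j\omega/\delta$ sectors and spends time at most $\delta$ in each. Hence $I(t_j)$ is a sum of at most $3j\omega/\delta$ independent variables in $[0,\delta]$. Its mean is at most $j\omega/128$, because the 128 possible bumps in a sector have disjoint supports.

Hoeffding's inequality [9] states that a sum of $\nu$ independent variables in $[0,\delta]$ exceeds its mean by $v$ with probability at most $\exp(-2v^2/(\nu\delta^2))$. Therefore
$$\Pr\big[I(t_j)>j\omega/64\big]\le e^{-j\omega/(24576\delta)}=(r/N)^{(n+3)j}.$$
Sum over $j$ and over the at most $2r^{-n}N$ pairs of a cell and a control. The total is at most $3r^3\le r$. Outside this event, taking $j=\lceil t/\omega\rceil$ gives $I(t)\le(t+\omega)/64$, which is (7).

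The law of the lists does not depend on $\xi$. Averaging over the lists therefore yields one $\xi$ with the stated property. ∎

### D. Short Returns

By (7), a return longer than $\omega$ gains height wherever $b\ge0$. The next lemma shows that shorter returns cannot close a certificate either, because they never leave the top layer of cells.

**Lemma 3.** Suppose the lists miss at scale $\omega$, with $a\omega\le r$. Let $S$ be a union of cells, each mapped into $S$ at some time $t\in(0,\tau]$ by one of its listed controls. If $b=b_1$, then $S=\emptyset$. If $b=b_2$, then $S\subseteq\{y<0\}$.

*Proof.* Suppose otherwise, and let $Y$ be the largest height in $S$. The upper faces of cells lie at odd multiples of $r$. In both cases, therefore, $b\ge0$ on $[Y-r,\infty)$. Call a cell of $S$ a *top cell* if its upper face has height $Y$. Let $\Pi$ be the union of the planar projections of the top cells, a compact set.

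Take a top cell, with its control and return time $t$. Start at the center of its upper face, which has the same planar path as the cell center. As long as $y\ge Y-r$, inequality (7) gives
$$y(t')-Y\ge a(t'-\omega)/64>-r.$$
By continuity this holds on all of $[0,t]$. Since $y(t)\le Y$, we obtain $t\le\omega$.

Now start at any point of the same face, with planar coordinate $p$. We have $\dot y\ge-31a/32$ as long as $y\ge Y-r$, and $at\le r$. Hence $y>Y-r$ on $[0,t]$. This has two consequences.

1. The endpoint lies in a top cell, so $p(t)\in\Pi$.
2. The planar path meets $\{W>0\}$, since otherwise $y(t)\ge Y+at/32$. As $\dot\theta=1$ and $t\le1$, the point $p$ is nonzero and has an angle in $[-1,\pi]$.

Thus every point of $\Pi$ has an angle in $[-1,\pi]$. Choose $p\in\Pi$ with the largest such angle $\theta$. Its image $p(t)\in\Pi$ has angle $\theta+t\in(\theta,\pi+1]$. Since $\pi+1<2\pi-1$, this is not congruent modulo $2\pi$ to any angle in $[-1,\theta]$, a contradiction. ∎

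The lemma uses only exact images of cells. Replacing (2) by a sharper reachability estimate does not avoid it.

### E. The Lower Bound

**Theorem 1 (Limits of Blind Sampling).** Let $n\ge3$, $L\ge L_0$, $\mathcal X_u=\mathbb R^n\setminus(-1,1)^n$, $r\le\tau\le1$, $N\ge1$ and $\alpha>0$. Put
$$E_1=r/\tau+(r/\lambda)^{s/(s+1)},\qquad E_2=\tau^{s+1}/\lambda^s.$$
For every blind sampler, each of the following holds for some $F\in\mathcal F_s$ with probability at least $1-r$.

(i) $\mathrm{vol}\,K_{cE_1}\ge c$, yet every accepted set is empty.

(ii) No accepted set contains $K_{cE_2}$.

(iii) $\mathrm{vol}(K_0\setminus K_\varepsilon)\le C\varepsilon$ for all $\varepsilon\ge E_1$, and every accepted set $S$ has $\mathrm{vol}(K_0\setminus S)\ge cE_1$.

With $E_1$ replaced by $r/\tau$, statements (i) and (iii) hold even if every cell may use every control.

*Proof.* For $0<\sigma\le1$, let $\delta(\sigma)=\pi/\lceil4\pi/\sigma\rceil\in[\sigma/8,\sigma/4]$. Let $c_0>0$ be a small constant. We have two choices of parameters.

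- Take $\delta=\delta(1)$, $\omega=64\tau$, $a=c_0r/\tau$, and any $\xi$. Since $I(t)\le t$, inequality (7) holds for all controls.
- Take $\sigma=(r/\lambda)^{1/(s+1)}$, $\delta=\delta(\sigma)$ and $a=c_0\sigma^s$, with $\omega$ and $\xi$ from Lemma 2.

For small $c_0$, both satisfy $a\le\min\{\delta^s,10^{-4}\}$ and $a\omega\le r$. For (i) and (iii), use the choice with the larger $a$, so that $c_0E_1/2\le a\le E_1$. For the last assertion, use the first choice.

**(i)** Take $b=b_1$. Apply Lemma 1 with $\ell=1/2$ and $\varepsilon=a/32$, and then Lemma 3.

**(ii)** Take $b=b_1$, $\sigma=\tau/(64A\lambda)$, $\delta=\delta(\sigma)$ and $a=c_0\sigma^s$, with $\omega$ and $\xi$ from Lemma 2. Then $\delta\le\omega\le\tau/256$. Let $\varepsilon=a\tau/256$, a constant multiple of $E_2$. By Lemma 1, $K_\varepsilon$ contains a point of height
$$\ell=1-\varepsilon-a\delta\ge1-a\tau/128.$$
Consider any cell containing this point and any control on its list. By (7), the trajectory from the center of the upper face has
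$$y(\tau)\ge\ell+a(\tau-\omega)/64\ge1.$$
It reaches $\mathcal X_u$, so no such cell passes (4).

**(iii)** Take $b=b_2$. By Lemma 1 with $\ell=a$, the safe states with $0\le y\le a/4$ have volume at least $a/12$. By Lemma 3, none of them lies in $S$.

To bound $\mathrm{vol}(K_0\setminus K_\varepsilon)$, we may assume $\varepsilon\le10^{-4}$. States with $128a\le y\le1$ have $\dot y\ge a/32$ under every control, so they are unsafe. On the other hand, the box
$$\|(p,z)\|\le1-\varepsilon,\qquad -1+\varepsilon\le y\le-256(a+\varepsilon)$$
has margin $\varepsilon$. Indeed, with $u_1=-1$, the inward velocity on its $p$- and $z$-faces is at least $1/2$ before the bias is added. Also, $b>a+\varepsilon$ on its lower face and $b\le-(a+\varepsilon)$ on its upper face. Hence $\mathrm{vol}(K_0\setminus K_\varepsilon)\le C(a+\varepsilon)$, and $a\le\varepsilon$. ∎

Statement (iii) shows that the loss also occurs for systems whose safe set is insensitive to perturbations.

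## IV. Optimal Blind Sampling

We now construct lists that match Theorem 1, for any $n$ and any $\mathcal X_u$. In Sections IV and V we assume
$$\alpha\ge r^{-1}\log(2/r).\tag{8}$$
The value of $\alpha$ does not affect the safety of certified sets. All margins below are at least $Cr$, and $K_\varepsilon$ is empty for $\varepsilon>1$. By enlarging $C$, we may therefore assume in the proofs that $\varepsilon\le1$ and $r\le1/(4L)$. Put $T_0=\min\{\tau,1/(4L)\}$, so that $T_0\ge\max\{r,\tau/(4L)\}$.

### A. Recurrence from a Margin

The first lemma treats an initial offset as a constant disturbance, as is done for rounding errors in [3].

**Lemma 4.** Let $0<T\le T_0$, $D\le\varepsilon T$, and $x\in K_\varepsilon+\mathcal B_D(0)$. Then some control $u$ satisfies
$$\phi(T,x,u)\in K_\varepsilon+\mathcal B_{D/3}(0),\qquad \mathrm{dist}(\phi(t,x,u),K_\varepsilon)\le2e^LD\quad\text{on }[0,\tau].$$

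*Proof.* Write $x=z_0+v$ with $z_0\in K_\varepsilon$ and $\|v\|\le D$. Choose $u$ that keeps the solution of $\dot z=F(z,u)+v/T$, $z(0)=z_0$, in $K_\varepsilon$. On $[0,T]$, the difference $\eta(t)=\phi(t,x,u)-z(t)$ satisfies
$$\eta(t)=(1-t/T)v+\int_0^t\big(F(\phi,u)-F(z,u)\big)\,dt'.$$
Since $LT\le1/4$, we get $\max\|\eta\|\le4D/3$ and then $\|\eta(T)\|\le D/3$. After time $T$, use a control that keeps the unbiased trajectory from $z(T)$ in $K_\varepsilon$, and apply (2). ∎

Let $S_0$ be a union of fine cells. Call $u$ *good* for a cell $\mathcal B_r(x)$ of $S_0$ if it satisfies (4) and $\mathcal B_{3r}(\phi(T,x,u))\subseteq S_0$ for some $T\in[r,T_0]$.

By *elimination* we mean the following procedure. Start with all fine cells. Repeatedly delete a cell that has no listed control satisfying both (4) and (5) for the current union $S$. The final set is certified.

**Lemma 5.** If every cell of $S_0$ has a good listed control, elimination retains $S_0$.

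*Proof.* As long as $S\supseteq S_0$, a good control has $h(\phi(T,x,u))-re^{LT}\ge3r-2r=r$. By (8), the left side of (5) is then at least $2$. The right side is at most $2$, because $S\subseteq\mathcal X$. ∎

### B. Encoding the Dynamics Along a Trajectory

The lists need not approximate every control. One control for each approximate model of the dynamics *near a single trajectory* is enough. A trajectory is one-dimensional, so the number of such models is exponential in $1/\delta$, whereas a global model would take $\delta^{-n}$ bits.

**Lemma 6.** There is $C_0\ge1$ with the following property. For $T,\delta\in(0,1]$, one can assign to each triple $(F,x,u)$, with $F\in\mathcal F_s$ and $x\in\mathcal X$, one of at most $(2/\delta)^{C_0}e^{C_0T/\delta}$ *codes*. If $(F,x,u)$ and $(F',x',u')$ share a code, then
$$\|F(y,v)-F'(y,v)\|\le C_0\delta^s$$
for all $v\in U$ and all $y$ on either trajectory up to time $T$.

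*Proof.* The proof, which adapts the method of Kolmogorov and Tikhomirov [10], is in the Appendix. ∎

**Theorem 2 (An Optimal Sampler).** There are $\kappa\ge1$ and $C$ such that the following holds for $r\le\tau\le1$, $N\ge r^{-\kappa}$, and $\alpha$ as in (8). For every $\mathcal X_u$, there is a deterministic blind sampler for which elimination retains $K_{CE}$ for all $F\in\mathcal F_s$.

*Proof.* Put $\varepsilon=CE$, with $C$ chosen last. Let $\Lambda=\log N$ and
$$T=\min\{T_0,(r\Lambda^s)^{1/(s+1)}\},\qquad \delta_1=4C_0T/\Lambda,\qquad\delta_2=4C_0\tau/\Lambda.$$
For large $\kappa$ we have $T\ge r$ and $r/\Lambda\le\delta_1\le\delta_2\le1$. Also, $r/T\le4LE$.

*The lists.* Consider all triples $(F,x,u)$ in which $F\in\mathcal F_s$, $x$ is the center of a fine cell, and the trajectory stays at distance at least $\varepsilon/2$ from $\mathcal X_u$ on $[0,\tau]$. Label each triple by $x$, by a fine cell containing $\phi_F(T,x,u)$, and by its codes for $(T,\delta_1)$ and $(\tau,\delta_2)$. The number of labels is at most
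$$r^{-2n}(2\Lambda/r)^{2C_0}e^{\Lambda/2}.$$
This is at most $N$ for large $\kappa$, since $\Lambda\ge\kappa\log(1/r)\ge\kappa$. For each label, choose one representative $(F',x,u')$ and put $u'$ on the list of $\mathcal B_r(x)$. These lists do not depend on the true system.

*They contain good controls.* Fix $F$. Put $C_1=C_0e^L(4C_0)^s$ and $D=(9+2C_1)r$. Let $S_0\supseteq K_\varepsilon$ be the union of the fine cells with centers in $K_\varepsilon+\mathcal B_D(0)$. Choose $C$ so large that
$$D\le\varepsilon T,\qquad 2e^LD\le\varepsilon/2,\qquad C_1E+re^L<\varepsilon/2.$$

For a center $x$ of $S_0$, Lemma 4 gives a control $u$ such that $(F,x,u)$ has a label. Let $(F',x,u')$ be the representative of that label. By Lemma 6 and (3),
$$\|\phi_F(t,x,u')-\phi_{F'}(t,x,u')\|\le\begin{cases}C_1T^{s+1}/\Lambda^s\le C_1r,&t\le T,\\ C_1\tau^{s+1}/\Lambda^s\le C_1E,&t\le\tau.\end{cases}$$
The second bound shows that $u'$ satisfies (4) for $F$.

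The points $\phi_{F'}(T,x,u')$ and $\phi_F(T,x,u)$ share a fine cell. By the first bound, every point of $\mathcal B_{3r}(\phi_F(T,x,u'))$ is therefore within
$$D/3+2r+C_1r+3r\le D-r$$
of a point of $K_\varepsilon$. Such a point lies in $\mathcal X$, as $D\le\varepsilon$, and hence in $S_0$. Thus $u'$ is good, and Lemma 5 applies. ∎

### C. The Minimax Margin

Let $\varepsilon^*(r,\tau,N)$ be the infimum of all $\varepsilon$ with the following property. For every $\mathcal X_u$ there is a blind sampler such that, for every $F\in\mathcal F_s$, some certified set contains $K_\varepsilon$ with probability at least $1/2$.

**Theorem 3 (Sampling Parameters and Error).** Let $n\ge3$, $L\ge L_0$, $r\le\tau\le1$, $N\ge r^{-\kappa}$, and let $\alpha$ satisfy (8). Then
$$cE\le\varepsilon^*(r,\tau,N)\le CE.$$
The same holds with accepted sets in place of certified sets. Moreover,
$$\inf_{r\le\tau\le1}\varepsilon^*(r,\tau,N)=\Theta\Big(r+(r/\log N)^{s/(s+1)}\Big).$$

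*Proof.* The upper bound is Theorem 2. Since $\lambda\le2\log N$ and $1-r>1/2$, the lower bound follows from Theorem 1(i) and (ii). For the last claim, note that $r/\tau\ge r$, and evaluate (1) at $\tau=\min\{1,(r(\log N)^s)^{1/(s+1)}\}$. ∎

Theorem 1 holds for every $N$. Hence, as $r\to0$, a margin $O(r)$ requires $\log N=\Omega(r^{-1/s})$, and Theorem 2 shows that this order suffices.

The experiments in [1] measure lost volume. If $\mathrm{vol}(K_0\setminus K_\varepsilon)=O(\varepsilon)$ at $\varepsilon=CE$, Theorem 2 bounds this volume by $O(E)$. By Theorem 1(iii), that bound is tight whenever the last term of (1) does not dominate, and in particular at the best horizon.

## V. Sampling Methods

The lists of Theorem 2 are not explicit. We now give a simple sampler that is optimal for Lipschitz systems, and then show what is gained by dropping blindness.

### A. Random Bang-Bang Controls

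Let $N\ge4^m$, $J=\lfloor(\log_2N)/(2m)\rfloor$ and $\Delta=\tau/J$. Each cell draws $N$ independent controls. Each control is constant on $J$ consecutive intervals of length $\Delta$, with independent uniform values in $\{-1,1\}^m$.

**Theorem 4 (Bang-Bang Sampling).** Let $F\in\mathcal F_1$, $r\le\tau\le1$, $N\ge4^m$, and let $\alpha$ satisfy (8). With probability at least $1-r^{-n}e^{-\sqrt N}$, elimination retains $K_\varepsilon$ for
$$\varepsilon=C\big(r/\tau+\tau/\log N\big).$$

*Proof.* We use a variant of sum-up rounding [11], and store the rounding residual in the state so that it does not accumulate over returns. Applying Assumption 1 at $u$ and $-u$ shows that $G$ is bounded by $L$ and $L$-Lipschitz in operator norm. Put $C_2=6L^2e^L$, $D=6r+3C_2\tau\Delta$, and
$$K^+=\{z+G(z)\eta:\ z\in K_\varepsilon,\ \|\eta\|\le2\Delta\}.$$
Let $S_0\supseteq K_\varepsilon$ consist of the fine cells with centers in $K^++\mathcal B_D(0)$. For large $C$, we have $D\le\varepsilon T_0\le\tau$.

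Write such a center as $x_0=y_0+G(z)\eta_0$, with $z\in K_\varepsilon$, $\|y_0-z\|\le D$ and $\|\eta_0\|\le2\Delta$. Lemma 4 with $T=T_0$ gives a control $u$ and a trajectory $y(t)=\phi(t,y_0,u)$.

Define a bang-bang control $v$ and its residual $\eta(t)=\eta_0+\int_0^t(v-u)$ as follows. On each interval, take $v_j=-1$ if $\eta_j\ge0$ at its start, and $v_j=1$ otherwise. Each $\eta_j$ then moves in the direction of $v_j$, by at most $2\Delta$. Thus $\|\eta(t)\|\le2\Delta$ on $[0,\tau]$.

Let $x(t)=\phi(t,x_0,v)$ and $\zeta=x-y-G(y)\eta$. Then $\|\zeta(0)\|\le2LD\Delta$ and, almost everywhere,
$$\dot\zeta=F(x,v)-F(y,v)-\Big(\tfrac d{dt}G(y)\Big)\eta,\qquad \|\dot\zeta\|\le L\|\zeta\|+4L^2\Delta.$$
Hence $\|\zeta\|\le C_2\tau\Delta$ on $[0,\tau]$. For large $C$, it follows that
$$\mathrm{dist}(x(t),K_\varepsilon)\le2e^LD+2L\Delta+C_2\tau\Delta<\varepsilon-3e^Lr.$$
So $v$ satisfies (4), and $\mathcal B_{3r}(x(T_0))\subseteq\mathcal X$.

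Choose $z'\in K_\varepsilon$ within $D/3$ of $y(T_0)$. Then
$$\|x(T_0)-z'-G(z')\eta(T_0)\|\le D/3+2C_2\tau\Delta=D-4r,$$
so $v$ is good. Each draw equals $v$ with probability $2^{-mJ}\ge N^{-1/2}$. A union bound over the fine cells and Lemma 5 finish the proof. ∎

At $\tau=\min\{1,\sqrt{r\log N}\}$, this margin is $O(r+\sqrt{r/\log N})$. Under the hypotheses of Theorem 1, no blind sampler has a better order on $\mathcal F_1$ once $N$ exceeds any fixed positive power of $1/r$.

### B. Two Rounds of Sampling

**Theorem 5 (Two Rounds Suffice).** Let $F\in\mathcal F_1$, $r\le\tau\le1$, and let $\alpha$ satisfy (8). Observe $m+1$ exact trajectories from each fine cell center, and then choose at most one control per cell from these data. This can be done so that elimination retains $K_{Cr/\tau}$.

*Proof.* Apply the zero input and the $m$ coordinate inputs. The initial velocities determine $F$ at all fine cell centers. Choose any $\hat F\in\mathcal F_1$ with these values. Then $\|F-\hat F\|\le2Lr$ on $\mathcal X\times U$. By (3), corresponding trajectories differ by at most $C_3r$ on $[0,\tau]$, where $C_3=2Le^L$, provided one of them stays in $\mathcal X$.

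Consider unions $S$ of fine cells in which every center $x$ has a control $u$ with
$$\mathrm{dist}(\phi_{\hat F}(t,x,u),\mathcal X_u)>(C_3+e^L)r\quad\text{on }[0,\tau],$$
$$\mathcal B_{(C_3+3)r}(\phi_{\hat F}(T_0,x,u))\subseteq S.$$
This property is preserved under unions, so there is a largest such set $S_0$. List one such control for each of its cells. These controls are good for $F$, so elimination retains $S_0$.

Finally, let $\varepsilon=Cr/\tau$ and $D=3(C_3+2)r$. For large $C$, the controls of Lemma 4 show that the fine cells with centers in $K_\varepsilon+\mathcal B_D(0)$ have the above property. Indeed, the clearance under $\hat F$ is at least $\varepsilon-2e^LD-C_3r$, and
$$D/3+C_3r+(C_3+3)r=D-r.$$
Hence $K_\varepsilon\subseteq S_0$. ∎

By the last assertion of Theorem 1, the order $r/\tau$ is optimal for $n\ge3$ and $L\ge L_0$, however the controls are chosen.

## VI. Conclusion and Discussion

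We determined the worst-case margin of blind RCBF verification, up to constants, for $n\ge3$, $L\ge L_0$, $r\le\tau\le1$, large $\alpha$ and $N\ge r^{-\kappa}$. Additional blind samples help only through $\log N$. Smoothness changes the exponent of $r$ from $1/2$ to $s/(s+1)$. One data-dependent round reduces the margin to order $r/\tau$.

The bounds are minimax. The hard systems depend on the sampler and its parameters, and a particular system may behave better. We count simulations, and do not bound the cost of selecting the controls in Theorems 2 and 5. The proof of Lemma 3 uses cells aligned with a common grid. Overlapping cells, planar systems, and the exact rate for $s>1$ with fewer than $r^{-\kappa}$ samples are not settled here.

## Appendix

### A. Proof of Lemma 6

For $0\le i\le\lfloor T/\delta\rfloor$, let $z_i\in\delta\mathbb Z^n$ be a nearest lattice point to $\phi_F(i\delta,x,u)$. Consecutive points $z_i$ are at most $(L+1)\delta$ apart. Every point of the trajectory up to time $T$ is within $(L+1)\delta$ of some $z_i$.

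The $i$th *record* consists of $z_i$ and the integers
$$\big\lfloor\delta^{|\nu|-s}\,\partial^\nu g(z_i)\big\rfloor,$$
for all entries $g$ of $f$ and $G$ and all multi-indices $\nu$ of order $|\nu|\le k$. The code is the sequence of records.

For $\|y-z_i\|\le(L+1)\delta$, Taylor's theorem and Assumption 1 give
$$\Big|\partial^\nu g(y)-\sum_{|\mu|\le k-|\nu|}\partial^{\nu+\mu}g(z_i)\frac{(y-z_i)^\mu}{\mu!}\Big|\le C\delta^{s-|\nu|}.$$
The $i$th record determines $\partial^{\nu+\mu}g(z_i)$ up to $\delta^{s-|\nu|-|\mu|}$. It therefore determines $\partial^\nu g(y)$ up to $C\delta^{s-|\nu|}$ for every such $y$.

Taking $\nu=0$ shows that two systems with the same code differ by at most $C\delta^s$ along both trajectories, for every input in $U$.

Given the $i$th record, there are at most $(2L+3)^n$ choices of $z_{i+1}$. Taking $y=z_{i+1}$ shows that each integer in the next record then has at most $C$ possible values. The first record has at most $(2/\delta)^C$ possible values, because $x\in\mathcal X$ and the derivatives are bounded by $L$. At most $T/\delta$ records follow it. The number of codes is thus at most $(2/\delta)^{C_0}e^{C_0T/\delta}$ for a suitable $C_0$. ∎
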